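\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\cl}{\mathrm{cl}}

\title{An $\Omega(n^{3/2})$ Evaluation Lower Bound for Submodular Flow\\ with Large Costs and Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove a polynomially superlinear lower bound for minimum cost submodular flow in the evaluation oracle model. In particular, we show that every randomized algorithm needs $\Omega(n^{3/2})$ evaluations on some instance with $n$ vertices, $O(n)$ arcs and integer data of $O(\sqrt n\log n)$ bits. To our knowledge, the best previous bounds for this problem or any of its special cases were $\Omega(n\log n)$ for deterministic algorithms and $\Omega(n)$ for randomized ones. Our construction gives the following results.
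\begin{itemize}
\item \textbf{Submodular Flow}: let $C\ge2$ bound the costs, and let $U\ge(4n^3)^5$ bound the capacities and function values. Then
$\Omega(n\cdot\min\{\sqrt n,\ \log C,\ \log U/\log n\})$
evaluations are necessary. This limits how far the $O(n^2\log nCU)$ bound of Lee, Sidford and Wong can be improved, although it does not match that bound.
\item \textbf{Weighted Polymatroid Intersection}: on $n$ elements, with weights and ranks of $O(\sqrt n\log n)$ bits, $\Omega(n^{3/2})$ rank evaluations are necessary. This holds even if one of the two polymatroids is known and is a direct sum of polymatroids on at most two elements.
\end{itemize}
Consequently, neither problem has a strongly polynomial algorithm that uses $o(n^{3/2})$ evaluations.
\end{abstract}

\section{Introduction}

The submodular flow problem of Edmonds and Giles \cite{EG77} is among the broadest tractable models in combinatorial optimization. It contains minimum cost flow, weighted matroid and polymatroid intersection, and many orientation and covering problems. The submodular function is usually given by an oracle, so the number of evaluations is a basic measure of an algorithm. Using their cutting plane method, Lee, Sidford and Wong \cite{LSW15} solved the problem with $O(n^2\log nCU)$ evaluations. Here $n$ is the number of vertices, $C$ bounds the costs, and $U$ bounds the capacities and function values.

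Much less is known about how many evaluations are needed. The most studied special cases, submodular function minimization (SFM) and matroid intersection, have only $\Omega(n\log n)$ lower bounds, and only against deterministic algorithms \cite{CGJS22,BMNT23}. These bounds leave open the possibility that submodular flow itself can be solved with a nearly linear number of evaluations, whatever the size of the data.

In this paper we rule out that possibility. For every $T\le\sqrt n/4$ we construct instances that force an algorithm to perform $T$ searches one after another, each among $\Omega(n)$ candidates. The outcome of each search determines which sets must be evaluated in the next. The numbers in these instances have $O(T\log n)$ bits, and the largest choice of $T$ gives a lower bound of $\Omega(n^{3/2})$ against randomized algorithms.

\subsection{Paper Organization}

Section~\ref{sec:overview} describes our results, earlier work and our approach, and Section~\ref{sec:prelim} collects notation and tools. We build the hard instances in Section~\ref{sec:instances} and prove the main result, Theorem~\ref{thm:main}, in Section~\ref{sec:queries}. Section~\ref{sec:poly} treats polymatroid intersection, and Section~\ref{sec:discussion} lists what remains open.

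\section{Overview of Our Results}\label{sec:overview}

\subsection{Submodular Flow and Polymatroid Intersection}

We are given a directed graph $(V,E)$ with $|V|=n$, integer costs $c$, nonnegative integer capacities $u$, and an evaluation oracle for a submodular function $f:2^V\to\Z$ with $f(\emptyset)=f(V)=0$. Writing $\partial\varphi(S)$ for the net flow out of $S$, the problem is
\begin{equation}\label{eq:flow}
\OPT(f)=\min\big\{c^{\top}\varphi\ :\ 0\le\varphi\le u,\ \ \partial\varphi(S)\le f(S)\text{ for all }S\subseteq V\big\}.
\end{equation}
This is the formulation in \cite{LSW15} with all lower capacities equal to zero. We count only evaluations of $f$. The network is known to the algorithm and all other computation is free.

We show that for $1\le T\le\sqrt n/4$, computing $\OPT(f)$ with probability $2/3$ takes more than $nT/256$ evaluations on feasible instances with $C\le2^T$ and $U\le n^{O(T)}$ (Theorem~\ref{thm:main}). This has three consequences.
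\begin{itemize}
\item Any bound on the number of evaluations that depends only on the size of the graph is $\Omega(n^{3/2})$, even for graphs with $O(n)$ arcs. Strongly polynomial algorithms, which have such bounds, have been known since \cite{FT87}.
\item A bound of the form $O(n^a\log^b nCU)$ with $b\ge0$ requires $2a+b\ge3$.
\item Randomized algorithms need $\Omega(n\log n)$ evaluations already when $C\le n$ and $U\le n^{O(\log n)}$.
\end{itemize}
The $\Omega(n^{3/2})$ bound carries over to weighted polymatroid intersection with data of $O(\sqrt n\log n)$ bits (Theorem~\ref{thm:poly}). We obtain no new bound for polynomially bounded data, for SFM, or for matroid intersection.

\subsection{Previous Work}

Table~\ref{tab:previous} lists the earlier lower bounds that we know of, all of which concern special cases. For comparison, SFM can be solved with $O(n^2\log n)$ evaluations \cite{Jia23}, and Ene and Nguyen \cite{EN26} recently achieved this in strongly polynomial time.

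\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|l|c|l|}
\hline
Authors & Year & Problem & Queries & Algorithms\\
\hline\hline
Harvey \cite{Har08} & 2008 & SFM & $n$ & deterministic\\ \hline
Chakrabarty et al.\ \cite{CLSW17} & 2017 & SFM & $\Omega(n)$ & randomized\\ \hline
Graur et al.\ \cite{GPRW20} & 2020 & SFM & $2n$ & deterministic\\ \hline
Chakrabarty et al.\ \cite{CGJS22} & 2022 & SFM & $\Omega(n\log n)$ & deterministic\\ \hline
Blikstad et al.\ \cite{BMNT23} & 2023 & matroid intersection & $\Omega(n\log n)$ & deterministic\\ \hline
\textbf{This paper} & 2027 & submodular flow & $\Omega(n^{3/2})$ & randomized\\ \hline
\end{tabular}
\caption{Query lower bounds. The bound of \cite{BMNT23} is for independence queries. Both \cite{CGJS22} and this paper use numbers with polynomially many bits.}\label{tab:previous}
\end{table}

Larger lower bounds are known for two neighboring problems. Graur, Pollner, Ramaswamy and Weinberg \cite{GPRW20} proved a deterministic bound of $\binom n2$ for minimizing a submodular function over the sets other than $\emptyset$ and $V$. That problem corresponds to constraints that are only crossing submodular, whereas $f$ in \eqref{eq:flow} is submodular on all pairs of sets. Kerger \cite{Ker26} and Vempala \cite{Vem26} proved nearly quadratic bounds for general convex optimization from function values and from membership queries. These do not give bounds for submodular functions.

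The work closest to ours is that of Chakrabarty, Graur, Jiang and Sidford \cite{CGJS22}. Their functions have layers of geometrically decreasing magnitude. A layer is visible only to queries that match a secret set in each earlier layer, and an additional term restores submodularity. We borrow this scheme. Their instances can be solved with $\widetilde O(n)$ queries, and they pose an $n^{1+\Omega(1)}$ bound for SFM as an open problem.

We also use two older ideas. Widely separated capacities let a flow network evaluate a monotone circuit, as in Goldschlager, Shaw and Staples \cite{GSS82}. Our optimality test is the local criterion for L-convex functions \cite{Mur03}.

\subsection{Challenges and Our Approach}

To get a polynomial improvement from a layered function, each layer should cost $\Omega(n)$ queries while using up few elements. The same elements must therefore be searched again and again. We describe informally the three difficulties that this creates. It helps to think of the dual of \eqref{eq:flow}, which assigns a height to each vertex and pays $f$ on the set of vertices above each horizontal line.

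First, one evaluation must not test many candidates at once. We arrange the elements in $\Theta(\sqrt n)$ chains of length $\Theta(\sqrt n)$ and stack the chains at different heights. A candidate is a \emph{link} between two consecutive elements of a chain, and any query cuts at most one link. Each layer lowers $f$ on sets that cut one secret \emph{weak link}, and the optimal heights pull that link open.

Second, the secret that unlocks the next layer must not be easy to read from $f$. We therefore let the network compute it. The arcs detect whether the opened chain has an even or an odd index, and raise the corresponding one of two \emph{keys}. Each chain has its own copy of the keys. Costs are essential here. They give the arcs a slack, so that the arcs of one layer ignore the smaller openings created by later layers.

Third, the term that restores submodularity is larger than all later layers, so it must not disturb the unopened chains. We make each key attract every element of its chain. One key of each pair ends up above an unopened chain and the other below it, so the two attractions cancel exactly.

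Each layer uses up one chain, and two keys in every chain. There is thus room for $\Theta(\sqrt n)$ layers.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\textbf{Basics:} We write $[T]=\{1,\dots,T\}$ and $(x)_+=\max\{x,0\}$. The indicator of a statement is $\I[\cdot]$ and the indicator vector of a set $X$ is $\one_X$. For $p\in\R^V$ we write $\{p>\theta\}=\{v:p(v)>\theta\}$.

\medskip\noindent
\textbf{Set Functions:} A function $\psi:2^V\to\R$ is \emph{normalized} if $\psi(\emptyset)=\psi(V)=0$. For distinct $v,v'\notin S$ let
\[
D_{vv'}\psi(S)=\psi(S+v+v')-\psi(S+v)-\psi(S+v')+\psi(S).
\]
Then $\psi$ is submodular if and only if all these second differences are nonpositive. Its base polytope is $\B(\psi)=\{x: x(S)\le\psi(S)\ \forall S,\ x(V)=\psi(V)\}$.

\medskip\noindent
\textbf{Lov\'asz Extension:} For any normalized $\psi$ let $\widehat\psi(p)=\int_{-\infty}^{\infty}\psi(\{p>\theta\})\,d\theta$. This is linear in $\psi$ and is unchanged when a constant is added to all coordinates of $p$. If $\psi$ is submodular, then $\widehat\psi(p)=\max_{x\in\B(\psi)}p^{\top}x$, which is convex \cite{Edm70,Lov83}. If $\psi$ is the cut function of an undirected graph, then $\widehat\psi(p)$ is the sum of $|p(v)-p(v')|$ over its edges.

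\subsection{Technical Tools}

Here we prove three standard facts in the form in which we need them. A \emph{hinge} is a function $u\cdot(p(v')-p(v)-c)_+$ of $p$, with a positive integer \emph{weight} $u$ and an integer \emph{offset} $c$. We identify it with an arc from $v$ to $v'$ of capacity $u$ and cost $c$. The first lemma lets us specify a network by listing hinges.

\begin{lem}[Duality]\label{lem:dual}
Let $\Phi(p)=\widehat f(p)+\sum_{e=(v,v')\in E}u_e\,(p(v')-p(v)-c_e)_+$. If $\Phi$ attains its minimum, then \eqref{eq:flow} is feasible and $\OPT(f)=-\min_p\Phi(p)$.
\end{lem}
\begin{proof}
Let $L(\varphi,p)=c^{\top}\varphi+p^{\top}\partial\varphi-\widehat f(p)$. Its supremum over $p$ is $c^{\top}\varphi$ if $\partial\varphi\in\B(f)$, and is $+\infty$ otherwise. The coefficient of $\varphi_e$ for $e=(v,v')$ is $c_e+p(v)-p(v')$, so the minimum of $L$ over $0\le\varphi\le u$ is $-\Phi(p)$. The function $L$ is continuous, linear in $\varphi$ and concave in $p$, and $\varphi$ ranges over a compact convex set. The claim follows from the minimax theorem.
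\end{proof}

\begin{lem}[Composition]\label{lem:compose}
Let $g:2^V\to\R$ be submodular and nondecreasing, and let $\pi:2^{V'}\to2^V$ satisfy $\pi(S\cup S')=\pi(S)\cup\pi(S')$. Then $g\circ\pi$ is submodular.
\end{lem}
\begin{proof}
The map $\pi$ is monotone, so $\pi(S\cap S')\subseteq\pi(S)\cap\pi(S')$. Apply submodularity to $\pi(S)$ and $\pi(S')$, and then use that $g$ is nondecreasing.
\end{proof}

Finally, we show that a polynomial gap between weights suffices to enforce a strict order of priority, even when the offsets are large.

\begin{defn}[Level]
A \emph{level} is a function of the form $\widehat\psi$ plus a sum of hinges. Here $\psi$ is normalized and integer valued with $|\psi|\le n^2$, and the hinges have total weight at most $n^3$. We do not require $\psi$ to be submodular.
\end{defn}

\begin{lem}[Priorities]\label{lem:priority}
Let $\Phi_0,\dots,\Phi_r$ be levels, let $\Lambda=4n^3$, and suppose that $\Phi=\sum_i\Lambda^{r-i}\Phi_i$ is convex. If $p^*\in\Z^V$ minimizes $(\Phi_0,\dots,\Phi_r)$ lexicographically over $\R^V$, then $p^*$ minimizes $\Phi$.
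\end{lem}
\begin{proof}
For integer $p$ we have $\widehat\psi(p)=\sum_{\nu\in\Z}\psi(\{p>\nu\})$. When we move from $p^*$ to $p^*+\one_X$, the term with index $\nu$ can change only if $\nu$ is a coordinate of $p^*$, and it changes by at most $2n^2$. Each hinge changes by at most its weight. Hence each level changes by an integer of absolute value at most $3n^3\le\Lambda-1$. The first nonzero change, if there is one, is positive. Therefore
\begin{equation}\label{eq:local}
\Phi(p^*+\one_X)\ge\Phi(p^*)\qquad\text{for all }X\subseteq V.
\end{equation}
Next we claim that for every $z\in[0,1]^V$,
\begin{equation}\label{eq:interp}
\Phi(p^*+z)=\int_0^1\Phi\big(p^*+\one_{\{z>\theta\}}\big)\,d\theta .
\end{equation}
For a term $\widehat\psi$ this holds because $\{p^*+z>\nu+\theta\}=\{p^*+\one_{\{z>\theta\}}>\nu\}$ whenever $\nu\in\Z$ and $0<\theta<1$. For a hinge, consider the integer $\rho=p^*(v')-p^*(v)-c$. If $\rho\ne0$, the hinge is affine on $p^*+[0,1]^V$. If $\rho=0$, we use that $(z(v')-z(v))_+$ is the measure of the set of $\theta$ with $z(v)\le\theta<z(v')$. This proves \eqref{eq:interp}.

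By \eqref{eq:local} and \eqref{eq:interp}, $p^*$ minimizes $\Phi$ on $p^*+[0,1]^V$. Since $\Phi$ is invariant under adding constants, $p^*$ also minimizes it on $p^*+[-\frac12,\frac12]^V$. By convexity $p^*$ is a global minimizer.
\end{proof}

\section{Our Hard Instances}\label{sec:instances}

In this section we define the hidden functions (Section~\ref{sub:function}) and the known network (Section~\ref{sub:network}), and then compare optimal values (Section~\ref{sub:value}). We fix integers $T\ge1$ and $k\ge2T$, and set
\[
n=2k(3T+1),\qquad \Lambda=4n^3,\qquad \omega_i=\Lambda^{3T+1-i},\qquad \Delta_t=2^{T+1-t}
\]
for $0\le i\le3T+1$ and $t\in[T+1]$. Note that $n\ge16$, $\Delta_t=2\Delta_{t+1}$ and $\Delta_{T+1}=1$.

\subsection{The Submodular Functions}\label{sub:function}

The vertex set $V$ consists of $2k$ \emph{blocks} $V_1,\dots,V_{2k}$. Block $V_h$ contains
\begin{itemize}
\item a \emph{chain} $w_{h,0},w_{h,1},\dots,w_{h,T}$, and
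\item two \emph{keys} $a^0_{h,t}$ and $a^1_{h,t}$ of each \emph{index} $t\in[T]$.
\end{itemize}
For $j\in[T]$, the \emph{link} $(h,j)$ is the pair $(w_{h,j-1},w_{h,j})$. A set \emph{cuts} this link if it contains $w_{h,j-1}$ but not $w_{h,j}$.

We call $S\subseteq V$ \emph{closed} if it satisfies the implications
\[
w_{h,j}\in S\ \Rightarrow\ w_{h,j-1}\in S\quad(j\ge1),\qquad\qquad
S\cap V_h\ne\emptyset\ \Rightarrow\ V_{h'}\subseteq S\quad(h'>h).
\]
Let $\cl(S)$ be the smallest closed set containing $S$. It is the set reachable from $S$ in a fixed directed graph, so $\cl$ preserves unions. A closed set splits at most one block, and meets the chain of that block in an initial segment. Hence \emph{a closed set cuts at most one link}.

The hidden data are $T+1$ \emph{weak links} $(h_1,j_1),\dots,(h_{T+1},j_{T+1})$ in distinct blocks. Let $b_t=h_t\bmod2$. For $t\in[T+1]$ define
\begin{equation}\label{eq:delta}
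\delta_t(S)=\big(\I[w_{h_t,j_t-1}\in S]-\I[w_{h_t,j_t}\in S]\big)\cdot
\prod_{s<t}\I\big[a^{b_s}_{h_t,s}\in S\text{ and }a^{1-b_s}_{h_t,s}\notin S\big].
\end{equation}
On closed sets $\delta_t$ takes only the values $0$ and $1$. It equals $1$ exactly when the set cuts the $t$-th weak link and its keys in that block spell $b_1,\dots,b_{t-1}$.

For $t\in[T]$ we define an undirected graph $H_t$. Two vertices are adjacent if they lie in the same block, at least one of them is a key, and the largest index of a key among them is $t$. Let $\cut_t$ be the cut function of $H_t$. It does not depend on the hidden data. For $0\le\sigma\le T+1$ set
\begin{equation}\label{eq:f}
g_\sigma=\sum_{t=1}^{T}\omega_{3t}\cut_t-2\sum_{t=1}^{\sigma}\omega_{3t-2}\,\delta_t,
\qquad
f_\sigma(S)=g_\sigma(\cl(S))+\omega_0\big(|\cl(S)|-|S|\big).
\end{equation}
Our hard functions are $f_T$ and $f_{T+1}$. The others are used only in the analysis.

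\begin{lem}[Submodularity]\label{lem:submodular}
Each $f_\sigma$ is normalized, integer valued and submodular, and $|f_\sigma|\le\Lambda^{3T+2}$.
\end{lem}
\begin{proof}
Every term in \eqref{eq:f} is integer valued and vanishes at $\emptyset$ and at $V$.

We first show that $g_\sigma$ is submodular. The first factor in \eqref{eq:delta} is modular, has absolute value at most $1$, and involves only chain vertices. The second is the indicator of a subcube and involves only keys of index less than $t$. Hence $|D_{vv'}\delta_t|\le1$. Moreover $D_{vv'}\delta_t=0$ unless $\{v,v'\}$ is an edge of $H_s$ for some $s<t$.

The graphs $H_s$ are edge disjoint. If $\{v,v'\}$ belongs to none of them, then $D_{vv'}g_\sigma=0$. If it belongs to $H_s$, then
\[
D_{vv'}g_\sigma\le-2\omega_{3s}+2\sum_{t>s}\omega_{3t-2}\le-2\omega_{3s}+\frac{2\omega_{3s}}{\Lambda-1}\le0 .
\]

Next, $|g_\sigma|\le n^2\sum_{i\ge1}\omega_i\le\omega_0/2$. Thus $S\mapsto g_\sigma(S)+\omega_0|S|$ is submodular and nondecreasing. By Lemma~\ref{lem:compose} its composition with $\cl$ is submodular, and subtracting the modular function $\omega_0|S|$ gives $f_\sigma$. Finally, $|f_\sigma|\le(n+1)\omega_0\le\Lambda^{3T+2}$.
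\end{proof}

\subsection{The Network}\label{sub:network}

We describe the network by writing the dual objective of Lemma~\ref{lem:dual} as a weighted sum of levels. We call $p\in\R^V$ \emph{admissible} if the following hold for all $t\in[T]$ and $\beta\in\{0,1\}$:
\begin{enumerate}
\item[(A1)] $p(w_{h+1,T})=p(w_{h,T})+\Delta_1$ and $p(a^\beta_{h+1,t})=p(a^\beta_{h,t})+\Delta_1$ for all $h<2k$;
\item[(A2)] $p(w_{h,T})\le p(w_{h,T-1})\le\dots\le p(w_{h,0})\le p(w_{h,T})+\Delta_1$ for all $h$;
\item[(A3)] $0\le p(a^\beta_{1,t})-p(w_{1,T})\le\Delta_{t+1}$.
\end{enumerate}
Let $\Phi_0$ be the Lov\'asz extension of $S\mapsto|\cl(S)|-|S|$, plus one hinge of weight $1$ measuring the violation of each inequality above. An equation counts as two inequalities.

For each $t\in[T]$ we define three further levels:
\begin{align*}
\Phi_{3t-2}(p)&=-2\,\widehat{\delta_t\circ\cl}\,(p)+\sum_{h=1}^{2k}\big(p(w_{h,0})-p(w_{h,T})-\Delta_{t+1}\big)_+,\\
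\Phi_{3t-1}(p)&=G_t^0(p)+G_t^1(p),\\
\Phi_{3t}(p)&=\widehat{\cut_t\circ\cl}\,(p),
\end{align*}
where
\begin{equation}\label{eq:gate}
\begin{aligned}
G_t^\beta(p)={}&2\sum_{h\equiv\beta\ (\mathrm{mod}\ 2)}\big(p(w_{h,0})-p(a^\beta_{h,t})-\Delta_{t+1}\big)_+
+2\sum_{s<t}\big(p(a^{1-\beta}_{1,s})-p(a^\beta_{1,t})-\Delta_{t+1}\big)_+\\
&+(2t-1)\big(p(a^\beta_{1,t})-p(w_{1,T})\big)_+ .
\end{aligned}
\end{equation}
The first of these levels will open the $t$-th weak link, and the second will set the keys of index $t$. The second sum in \eqref{eq:gate} makes the effect of the chains opened earlier independent of their parities. Lastly, for $\sigma\in\{T,T+1\}$ we let
\[
\Phi_{3T+1}(p)=-2\cdot\I[\sigma=T+1]\cdot\widehat{\delta_{T+1}\circ\cl}\,(p).
\]

Our network has one arc for each hinge above. If the hinge belongs to $\Phi_i$, then the capacity of the arc is $\omega_i$ times its weight, and the cost is its offset. Parallel arcs occur; Section~\ref{sec:poly} shows how to remove them.

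\begin{lem}[Size of the Network]\label{lem:network}
The network depends only on $T$ and $k$. It has at most $4n$ arcs, costs of absolute value at most $2^T$, and capacities at most $\Lambda^{3T+2}$. Each $\Phi_i$ is a level, and for $\sigma\in\{T,T+1\}$ the dual objective for $f_\sigma$ is $\Phi=\sum_{i=0}^{3T+1}\omega_i\Phi_i$.
\end{lem}
\begin{proof}
No hinge involves the hidden data. The level $\Phi_0$ has at most $4k(2T+1)+2k(T+1)+4T$ hinges. The levels $\Phi_{3t-2}$ have $2kT$ in total, and the levels $\Phi_{3t-1}$ have $2kT+T(T+1)$ in total. Since $n\ge12T^2$, the sum is at most $2k(7T+3)+6T^2\le4n$.

Every offset has absolute value at most $\Delta_1=2^T$, and every weight is at most $2T\le n$. This gives the bounds on costs and capacities, and shows that the total weight in a level is at most $4n^2\le n^3$. The set functions in the levels are normalized, integer valued and bounded by $n^2$. By \eqref{eq:f}, their sum with weights $\omega_i$ is $f_\sigma$.
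\end{proof}

\subsection{The Optimal Value}\label{sub:value}

Here we minimize the levels one at a time. For admissible $p$, the \emph{height} of a vertex $v\in V_h$ is $p(v)-p(w_{h,T})$. Let $z_{h,j}$ be the height of $w_{h,j}$, and let $d_h=z_{h,0}$. By (A1) the height of $a^\beta_{h,t}$ does not depend on $h$, and we denote it by $y_t^\beta$. Up to adding a constant, the admissible vectors correspond exactly to the independent choices of
\[
\Delta_1\ge z_{h,0}\ge\dots\ge z_{h,T}=0\quad\text{for each }h,\qquad\qquad
0\le y_t^\beta\le\Delta_{t+1}\quad\text{for each }t,\beta .
\]

We say that block $h_t$ is \emph{open} if $z_{h_t,j}=\Delta_t$ for $j<j_t$ and $z_{h_t,j}=0$ for $j\ge j_t$. For $t\in[T+1]$, let $Q_t$ be the set of admissible vectors such that
\begin{enumerate}
\item[(Q1)] the blocks $h_1,\dots,h_{t-1}$ are open;
\item[(Q2)] $d_h\le\Delta_t$ for every other block $h$;
\item[(Q3)] $y_s^{b_s}=\Delta_{s+1}$ and $y_s^{1-b_s}=0$ for all $s<t$.
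\end{enumerate}
Thus $Q_1$ is the set of all admissible vectors.

\begin{lem}[Admissible Vectors]\label{lem:admissible}
If $p$ is admissible, then every set $\{p>\theta\}$ is closed. The set of minimizers of $\Phi_0$ is $Q_1$. Furthermore, for $t\in[T+1]$ and $p\in Q_t$,
\begin{equation}\label{eq:length}
\widehat{\delta_t\circ\cl}\,(p)=z_{h_t,j_t-1}-z_{h_t,j_t}.
\end{equation}
\end{lem}
\begin{proof}
All heights lie in $[0,\Delta_1]$. By (A1) we therefore have $p(v)\le p(v')$ whenever $v\in V_h$, $v'\in V_{h'}$ and $h<h'$. Together with (A2) this shows that $\{p>\theta\}$ is closed. Every term of $\Phi_0$ is nonnegative, so $\Phi_0$ is zero on admissible vectors and positive elsewhere.

Now let $p\in Q_t$ and consider the closed set $\{p>p(w_{h_t,T})+\theta\}$. It cuts the $t$-th weak link exactly when $z_{h_t,j_t}\le\theta<z_{h_t,j_t-1}$. The block $h_t$ differs from $h_1,\dots,h_{t-1}$, so by (Q2) any such $\theta$ lies in $[0,\Delta_t)$. By (Q3), for $s<t$ we then have $y_s^{1-b_s}=0\le\theta<\Delta_t\le y_s^{b_s}$. The product in \eqref{eq:delta} thus equals $1$, and \eqref{eq:length} follows by integrating over $\theta$.
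\end{proof}

\begin{lem}[One Layer]\label{lem:layer}
For $t\in[T]$, the set of lexicographic minimizers of $(\Phi_{3t-2},\Phi_{3t-1},\Phi_{3t})$ over $Q_t$ is $Q_{t+1}$.
\end{lem}
\begin{proof}
We take the three levels in order.

\emph{Opening the weak link.} On $Q_t$ the heights in the chains of $h_1,\dots,h_{t-1}$ are fixed. By \eqref{eq:length}, up to an additive constant $\Phi_{3t-2}$ equals
\[
\Big[(d_{h_t}-\Delta_{t+1})_+-2(z_{h_t,j_t-1}-z_{h_t,j_t})\Big]+\sum_{h\notin\{h_1,\dots,h_t\}}(d_h-\Delta_{t+1})_+ .
\]
Since $z_{h_t,j_t-1}-z_{h_t,j_t}\le d_{h_t}$, the bracket is at least $(d_{h_t}-\Delta_{t+1})_+-2d_{h_t}$, which is strictly decreasing in $d_{h_t}$. As $d_{h_t}\le\Delta_t$, the bracket is minimized exactly when $z_{h_t,j_t-1}-z_{h_t,j_t}=d_{h_t}=\Delta_t$, that is, when $h_t$ is open. The sum is minimized exactly when $d_h\le\Delta_{t+1}$ for all remaining $h$. Let $Q'\subseteq Q_t$ be the set where both conditions hold.

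\emph{Setting the keys.} On $Q'$ the heights $y_t^0,y_t^1\in[0,\Delta_{t+1}]$ are still free. Each term of the two sums in \eqref{eq:gate} has the form $2(x-\Delta_{t+1}-y_t^\beta)_+$, where the \emph{input} $x$ is $d_h$ for a block of parity $\beta$, or $y_s^{1-\beta}$ for some $s<t$. We distinguish two kinds of input.
\begin{itemize}
\item The inputs $d_{h_s}$ with $s\le t$ and $b_s=\beta$, and the inputs $y_s^{1-\beta}$ with $s<t$ and $b_s\ne\beta$, are constant on $Q'$ and are at least $\Delta_t=2\Delta_{t+1}$. Each contributes a constant minus $2y_t^\beta$.
\item Every other input is at most $\Delta_{t+1}$ and contributes zero.
\end{itemize}
There are exactly $t-1+\I[b_t=\beta]$ inputs of the first kind. Adding the last term of \eqref{eq:gate}, we get on $Q'$
\[
G_t^\beta=\text{constant}+\big(1-2\,\I[b_t=\beta]\big)\,y_t^\beta .
\]
Hence $\Phi_{3t-1}$ is minimized exactly when $y_t^{b_t}=\Delta_{t+1}$ and $y_t^{1-b_t}=0$. The resulting set is $Q_{t+1}$.

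\emph{Cancellation.} It remains to show that $\Phi_{3t}$ is constant on $Q_{t+1}$. By Lemma~\ref{lem:admissible} it is the sum of $|p(v)-p(v')|$ over the edges of $H_t$. The heights of all keys of index at most $t$ are fixed, and so are the heights in the chains of $h_1,\dots,h_t$. Any other chain vertex has some height $z\in[0,\Delta_{t+1}]$. Its only neighbors in $H_t$ are the two keys of index $t$ in its block, which have heights $0$ and $\Delta_{t+1}$. Its two edges contribute $z+(\Delta_{t+1}-z)=\Delta_{t+1}$, whatever $z$ is.
\end{proof}

\begin{lem}[The Last Link Changes the Value]\label{lem:value}
For every choice of weak links, the instances with $f_T$ and $f_{T+1}$ are feasible, and $\OPT(f_{T+1})=\OPT(f_T)+2$.
\end{lem}
\begin{proof}
The levels $\Phi_0,\dots,\Phi_{3T}$ are the same for both functions. By Lemmas~\ref{lem:admissible} and~\ref{lem:layer}, their set of lexicographic minimizers is $Q_{T+1}$. Choose $p^*\in Q_{T+1}$ so that $p^*(w_{1,T})=0$, block $h_{T+1}$ is open, and $d_h=0$ for all $h\notin\{h_1,\dots,h_{T+1}\}$. This vector is integral.

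By \eqref{eq:length} and (Q2), we have $\widehat{\delta_{T+1}\circ\cl}\le\Delta_{T+1}=1$ on $Q_{T+1}$, with equality at $p^*$. Thus for both functions $p^*$ is a lexicographic minimizer of all the levels. The dual objective is convex by Lemma~\ref{lem:submodular}, so $p^*$ minimizes it by Lemmas~\ref{lem:priority} and~\ref{lem:network}. Since $\omega_{3T+1}=1$, the minimum for $f_{T+1}$ is smaller by $2$ than the minimum for $f_T$. Now apply Lemma~\ref{lem:dual}.
\end{proof}

\section{The Query Lower Bound}\label{sec:queries}

In this section we show that it is expensive to distinguish $f_T$ from $f_{T+1}$, and then we prove our main theorem.

\subsection{Finding the Last Weak Link}

We draw the weak links in order. For $t=1,\dots,T+1$, we choose a fresh uniform bit $b_t$, then a uniform block $h_t$ among the unused blocks of parity $b_t$, and then a uniform $j_t\in[T]$. At least $k-T\ge k/2$ blocks of each parity are available at every step. Hence, given the earlier weak links, the next one equals any fixed link with probability at most $1/N$, where $N=kT$.

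We say that a query $S$ \emph{hits} $t$ if $\delta_t(\cl(S))=1$. By \eqref{eq:f}, for $\sigma\le\sigma'$ we have
\begin{equation}\label{eq:agree}
f_{\sigma'}(S)=f_\sigma(S)\qquad\text{whenever $S$ hits no index larger than $\sigma$.}
\end{equation}
An algorithm may try to skip layers by guessing their bits, and it may learn from queries that miss. The next lemma accounts for both possibilities.

\begin{lem}\label{lem:search}
Run a deterministic algorithm that makes at most $q$ queries on $f_T$. The probability that one of its queries hits $T+1$ is at most $\frac14e^{4q/N}(3/4)^T$.
\end{lem}
\begin{proof}
We may assume that the algorithm makes exactly $q$ queries on every sequence of answers. For $0\le\sigma\le T$, let $S_{\sigma,\tau}$ be its $\tau$-th query when it is run on $f_\sigma$. This set is determined by the first $\sigma$ weak links.

Fix $t>\sigma$ and condition on those links. The set $\cl(S_{\sigma,\tau})$ is now fixed and cuts at most one link. For the query to hit $t$, that link must be the $t$-th weak link. In addition, each of $b_{\sigma+1},\dots,b_{t-1}$ must take the value prescribed by the keys of $\cl(S_{\sigma,\tau})$ in the block of that link. Revealing the weak links in order, we obtain
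\begin{equation}\label{eq:onehit}
\Pr\big[S_{\sigma,\tau}\text{ hits }t\ \big|\ \text{first $\sigma$ weak links}\big]\le 2^{-(t-\sigma-1)}/N .
\end{equation}

Now consider the run on $f_T$. A query hits at most one index, because the weak links are distinct. Call a query a \emph{record} if it hits an index larger than every index hit before. If $T+1$ is hit, then the records occur at some times $\tau_1<\dots<\tau_r$ and hit some indices $t_1<\dots<t_r=T+1$. Fix such a pattern and put $t_0=0$.

If this pattern occurs, then no query before time $\tau_i$ hits an index larger than $t_{i-1}$. By \eqref{eq:agree}, the query at time $\tau_i$ is then $S_{t_{i-1},\tau_i}$. So the pattern implies all of the events
\[
\mathcal E_i=\{S_{t_{i-1},\tau_i}\text{ hits }t_i\},\qquad i=1,\dots,r.
\]
The event $\mathcal E_i$ is determined by the first $t_i$ weak links. Applying \eqref{eq:onehit} successively shows that the pattern has probability at most $N^{-r}2^{-(T+1-r)}$.

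There are $\binom qr\binom T{r-1}$ patterns with $r$ records, and $\binom qrN^{-r}\le(q/N)^r/r!\le4^{-r}e^{4q/N}$. The probability of hitting $T+1$ is therefore at most
\[
e^{4q/N}\sum_{r=1}^{T+1}\binom T{r-1}4^{-r}\,2^{-(T+1-r)}=\frac14\,e^{4q/N}\Big(\frac34\Big)^T.\qedhere
\]
\end{proof}

\subsection{Guarantees of the Construction}

We can now combine the preceding lemmas.

\begin{thm}[Submodular Flow]\label{thm:main}
Let $n$ and $T$ be integers with $1\le T\le\sqrt n/4$. There is a finite family of feasible instances of \eqref{eq:flow}, all on the same network with $n$ vertices and at most $4n$ arcs, with the following properties.
\begin{enumerate}
\item All data are integers. The costs have absolute value at most $2^T$. The capacities and function values have absolute value at most $(4n^3)^{3T+2}$.
\item For every randomized algorithm that makes at most $nT/256$ evaluations, there is an instance in the family on which it outputs a number at distance less than $1$ from the optimal value with probability at most
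\[
\tfrac12+\tfrac18(0.97)^T<\tfrac58 .
\]
\end{enumerate}
In particular, the same bound holds for the probability of outputting an optimal flow.
\end{thm}
\begin{proof}
Let $k=\lfloor n/(8T)\rfloor$. Then $k\ge2T$, $k\ge n/(16T)$ and $2k(3T+1)\le n$. Take the instances $f_T$ and $f_{T+1}$ of Section~\ref{sec:instances} for all choices of weak links. Add isolated vertices, on which the functions do not depend, until there are $n$ vertices. This does not change the feasible flows. Feasibility and the size bounds follow from Lemmas~\ref{lem:submodular}, \ref{lem:network} and~\ref{lem:value}.

Draw the weak links as above, and draw $\sigma\in\{T,T+1\}$ uniformly and independently. It suffices to bound the average success probability of a deterministic algorithm on $f_\sigma$. The algorithm makes $q\le nT/256\le NT/16$ queries. By Lemma~\ref{lem:search}, its run on $f_T$ hits $T+1$ with probability
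\[
P\le\tfrac14\big(\tfrac34e^{1/4}\big)^T\le\tfrac14(0.97)^T .
\]
If it does not hit $T+1$, then by \eqref{eq:agree} it gives the same output on $f_T$ and on $f_{T+1}$. By Lemma~\ref{lem:value} this output is correct for at most one of them. The success probability is thus at most $P+(1-P)/2=\frac12+P/2$. Finally, an optimal flow determines the optimal value, since the costs are known.
\end{proof}

\begin{cor}\label{cor:param}
Let $n\ge16$, $C\ge2$ and $U\ge(4n^3)^5$. Suppose that a randomized algorithm solves, with probability at least $2/3$, every feasible instance with $n$ vertices, at most $4n$ arcs, costs bounded by $C$, and capacities and function values bounded by $U$. Then on some such instance its expected number of evaluations is
\[
\Omega\big(n\cdot\min\{\sqrt n,\ \log C,\ \log U/\log n\}\big).
\]
\end{cor}
\begin{proof}
Let $T=\lfloor\min\{\sqrt n/4,\ \log_2C,\ \log U/(5\log(4n^3))\}\rfloor$. Then $T\ge1$, and since $3T+2\le5T$, the instances of Theorem~\ref{thm:main} respect the bounds $C$ and $U$. Suppose the expected number of evaluations is at most $q$ on each of them. If we stop the algorithm before it exceeds $25q$ evaluations, it still succeeds with probability at least $\frac23-\frac1{25}>\frac58$. Hence $25q>nT/256$.
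\end{proof}

\begin{rem}\label{rem:greedy}
Our analysis of this family is tight up to a constant factor. Given $b_1,\dots,b_{t-1}$, one finds the $t$-th weak link by evaluating, for each of the $2kT$ links, the smallest closed set that cuts it and has the correct keys. These sets are nested, so a single run of the greedy algorithm on $\B(f)$ reveals all their values. Thus $T+1$ greedy calls suffice, while $\Omega(nT)$ evaluations are necessary. The algorithm of \cite{LSW15} pays $n$ evaluations for each greedy call, and on this family that factor cannot be amortized away.
\end{rem}

\section{Weighted Polymatroid Intersection}\label{sec:poly}

In this section we transfer the bound to Edmonds' polymatroid intersection problem \cite{Edm70}. A \emph{polymatroid rank function} is a nondecreasing integer valued submodular function $r$ with $r(\emptyset)=0$, and its polymatroid is $P(r)=\{x\ge0:x(S)\le r(S)\ \forall S\}$. The problem is to maximize a linear function over $P(r_1)\cap P(r_2)$.

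The two problems are well known to be equivalent \cite{Fuj05}. We need a reduction that has linear size and simulates each query by a single query, so we give one explicitly.

\begin{lem}[Splitting Vertices]\label{lem:split}
Consider an instance of \eqref{eq:flow} with $m$ arcs, no isolated vertices, and capacities and function values bounded by $U$. There is an instance with the same feasible flows and costs whose graph consists of $m$ vertex disjoint arcs. Its function $f'$ satisfies $|f'|\le5mU$ and can be evaluated with one evaluation of $f$.
\end{lem}
\begin{proof}
Give each arc its own tail and head. Let $V'$ be the set of these $2m$ vertices, and let $\pi:V'\to V$ send each to the vertex it came from. For $S\subseteq V'$ put $S^*=\pi^{-1}(\pi(S))$ and
\[
f'(S)=f(\pi(S))+2U\big(|S^*|-|S|\big).
\]
This function is normalized, since $\pi$ is onto, and $|f'|\le U+4mU\le5mU$. The function $A\mapsto f(A)+2U|\pi^{-1}(A)|$ is submodular and nondecreasing, so $f'$ is submodular by Lemma~\ref{lem:compose}.

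Let $0\le\varphi\le u$, and let $x$ and $x'$ be its net outflow vectors on $V$ and on $V'$. Then $x(A)=x'(\pi^{-1}(A))$ and $f(A)=f'(\pi^{-1}(A))$, so $x'\in\B(f')$ implies $x\in\B(f)$. Conversely, suppose $x\in\B(f)$. Each coordinate of $x'$ has absolute value at most $U$, so
\[
x'(S)=x(\pi(S))-x'(S^*\setminus S)\le f(\pi(S))+U|S^*\setminus S|\le f'(S).\qedhere
\]
\end{proof}

Before padding, our instances have no isolated vertices, by (A1) and (A2). The $\Omega(n^{3/2})$ bound therefore holds even when the graph is a matching.

\begin{thm}[Weighted Polymatroid Intersection]\label{thm:poly}
Every randomized algorithm that computes, with probability at least $2/3$, the maximum weight of a vector in $P(r_1)\cap P(r_2)$ on $n$ elements needs $\Omega(n^{3/2})$ evaluations of $r_2$. This holds even if the weights and ranks are nonnegative integers of $O(\sqrt n\log n)$ bits, and $r_1$ is known and is a direct sum of rank functions on at most two elements.
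\end{thm}
\begin{proof}
Assume $n\ge128$. Take the unpadded instances from the proof of Theorem~\ref{thm:main} with parameters $n'=\lfloor n/8\rfloor$ and $T=\lfloor\sqrt{n'}/4\rfloor$, and let $U=(4n'^3)^{3T+2}$. Apply Lemma~\ref{lem:split}. The resulting ground set $V'$ has $2m\le n$ elements.

Let $\kappa(S)$ be the total capacity of the arcs leaving $S\subseteq V'$. Since the arcs are disjoint, $\B(\kappa)$ consists of the vectors that equal $\varphi_e$ at the tail of each arc $e$ and $-\varphi_e$ at its head, for some $0\le\varphi\le u$. The feasible flows thus correspond to the points of $\B(\kappa)\cap\B(f')$. Put
\[
L=10mU,\qquad r_1(S)=\kappa(S)+L|S|,\qquad r_2(S)=f'(S)+L|S| .
\]
Both are polymatroid rank functions of total rank $R=2mL$, and $r_1$ is a direct sum over the arcs. Their common bases are the points of $\B(\kappa)\cap\B(f')$ shifted by $L\one_{V'}$. In particular, a common base exists.

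Let $\gamma\in\Z^{V'}$ equal $-c_e$ at the tail of each arc $e$ and $0$ at its head. Then $|\gamma^{\top}x|\le2^TR$ on $P(r_1)$. We use the weight vector $\gamma+W\one_{V'}$ with $W=2^{T+1}R+1$. The intersection of two integral polymatroids has integral vertices \cite{Edm70}. A vertex that is not a common base therefore has weight at most $W(R-1)+2^TR<WR-2^TR$, which is less than the weight of every common base. Consequently the maximum weight equals
\[
WR+L\,\gamma^{\top}\one_{V'}-\OPT(f).
\]
All terms other than $\OPT(f)$ are known, and one evaluation of $r_2$ costs one evaluation of $f$. All numbers have $O(T\log n)$ bits. We add elements of rank zero to reach exactly $n$ elements, and the claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

\noindent\textbf{The remaining gap.}
On our hardest instances $\log nCU=O(\sqrt n\log n)$, so the algorithm of \cite{LSW15} makes $O(n^{5/2}\log n)$ evaluations, against our lower bound of $\Omega(n^{3/2})$. Our exponent arises because $T$ layers need more than $T$ blocks, each with $2T$ keys. By Remark~\ref{rem:greedy}, a larger exponent would require a different family. We do not know whether submodular flow needs $\Omega(n^2)$ evaluations.

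\medskip\noindent\textbf{Small numbers.}
Each of our layers costs a factor of $2$ in $C$ and a polynomial factor in $U$. We leave open whether $n^{1+\Omega(1)}$ evaluations are needed by randomized algorithms when either parameter is polynomially bounded. The case of small $U$ includes weighted matroid intersection with a rank oracle.

\medskip\noindent\textbf{Submodular function minimization.}
Lemma~\ref{lem:layer} depends on the offsets in \eqref{eq:gate}, which allow a chain to open in a later layer without moving the earlier keys. SFM has no such offsets, so our construction does not answer the question of \cite{CGJS22} for that problem.

\end{document}
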